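\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\renewcommand{\Pr}{\mathbb{P}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\vect}[1]{\boldsymbol{#1}}
\newcommand{\nc}{n_{\mathrm c}}
\newcommand{\bc}{\beta_{\mathrm c}}

\title{A Short Proof of Second-Order Achievability for Gaussian Broadcast Channels with Heterogeneous Arrival and Decoding Deadlines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a message arrives before the previous one has been decoded, the two must share channel uses. Nikbakht, Egan, Gorce and Poor stated a finite blocklength achievability theorem for this situation on a two-receiver Gaussian broadcast channel. We give a short proof of a corrected version with explicit constants, valid when each of the three transmission phases has positive power and at least three channel uses. The bound has a $\frac12\log n$ third-order term, and one deterministic code meets it at both receivers. The only non-elementary tool in the proof is the classical Berry--Esseen inequality. We then deduce the original inequality, with its original dispersion and error terms, under two further conditions. Both messages must have positive power in the shared phase, and the adjustable third-moment term must be at least a parameter-dependent constant times the blocklength. A counterexample shows that the original statement is false if either of these two conditions is dropped.
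\end{abstract}

\begin{IEEEkeywords}
Broadcast channels, finite blocklength, Marton coding, mutual covering, heterogeneous deadlines.
\end{IEEEkeywords}

\section{Introduction}

Ultra-reliable low-latency links carry short packets, each with its own arrival time and deadline. If packets for different receivers arrive in quick succession, their transmission windows overlap. The encoder must then start on the first message without knowing the second, and each receiver decodes from only part of the transmission.

Nikbakht, Egan, Gorce and Poor \cite{NEGP} proposed Marton coding \cite{Marton} with spherical codebooks for the overlap. Their main result, \cite[Theorem~1]{NEGP}, is a second-order achievability bound. Its proof uses a central limit theorem for functions, bounds on ratios of output densities, and a third-moment estimate through incomplete gamma functions and the Hurwitz--Lerch transcendent.

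None of these tools is needed. We write the decoding metric as a squared distance from the codeword to the scaled channel output. For the transmitted codeword, this distance is a noncentral chi-square variable in each phase. For a wrong codeword, it depends on one coordinate of a uniform point on a sphere, and the density of that coordinate lies below a multiple of a Gaussian density.

\subsection{Related Work}

\subsubsection{Finite Blocklength Regime}
Spherical random codes go back to Shannon \cite{Shannon}. The second-order term for the Gaussian channel was found in \cite{Hayashi,PPV}. Tan and Tomamichel \cite{TT} proved that the third-order term $\frac12\log n$ is achievable and sketched the extension to parallel channels. They use a typical set of outputs, Laplace's method and a density-ratio bound. The approach followed in \cite{NEGP} comes from MolavianJazi and Laneman \cite{ML}. We take three ideas from \cite{PPV}: the random coding union bound, the rotation of a fixed vector onto the diagonal, and the estimate of a truncated exponential moment in \cite[Lemma~47]{PPV}. The scaling of the output is the minimum mean-square error scaling familiar from \cite{Costa,EZ}.

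\subsubsection{Heterogeneous Deadlines and Arrival Times}
Gaussian broadcast channels with unequal blocklengths are studied in \cite{Lin,Mross}. Unequal arrival times on a single link are treated in \cite{NEG} by dirty paper coding, whose dispersion was determined by Scarlett \cite{Scarlett}. We know of no proof of \cite[Theorem~1]{NEGP} other than the argument given there.

\subsubsection{Broadcast Channels in the Finite Blocklength Regime}
For a common transmission window, Tuninetti \emph{et al.} \cite{TSSD} analyze superposition coding, and \"Unsal and Gorce \cite{UG} analyze dirty paper coding. Tan \cite{Tan} determines the second-order region along the curved part of the capacity boundary under a joint error criterion. The dispersion that we obtain for the shared phase has the same formula as the cloud-center dispersion in \cite{TSSD}, which is traced there to \cite{STD}.

\subsubsection{Mutual Covering}
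Marton's encoder is usually analyzed by a second-moment argument \cite{EGvdM}. Liu, Yassaee and Verd\'u \cite{LYV} obtain doubly exponential bounds from Talagrand's inequality, and the one-shot methods of \cite{YAG,LA} avoid covering lemmas. We fix one good set by averaging, as in Rogers' covering argument \cite{Rogers}, and use its random rotations as bins.

\subsection{Main Contributions}

Throughout, each phase has positive power and at least three channel uses.
\begin{itemize}
\item Theorem~\ref{th:main} is a corrected form of \cite[Theorem~1]{NEGP} with explicit constants. It holds for every power split in the shared phase and every correlation parameter $\rho\in[0,1)$.
\item Theorem~\ref{th:orig} deduces the inequality of \cite[Theorem~1]{NEGP} as printed. It assumes that both messages have positive power in the shared phase, and that the adjustable term $T_{\max,i}$ is at least a parameter-dependent constant times the blocklength.
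\item Proposition~\ref{prop:false} shows that the printed statement is false if either assumption is dropped.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:setup} gives the model and Section~\ref{sec:code} the code. The results are stated in Section~\ref{sec:main} and compared with earlier work in Section~\ref{sec:disc}. Section~\ref{sec:concl} summarizes, and the appendices contain the proofs.

\subsection{Notation}
Logarithms are natural, vectors are in boldface, and $\Q$ is the standard Gaussian tail function. We write
\[
C(x):=\tfrac12\log(1+x),\qquad V(x):=\frac{x(2+x)}{2(1+x)^2},\qquad \mathcal S_n:=\{\vect u\in\mathbb R^n:\|\vect u\|^2=n\}.
\]
The index $i\in\{1,2\}$ denotes a receiver, and $j:=3-i$. The index $\ell\in\{1,2\}$ runs over the two blocks that a receiver observes.

\section{Problem Setup}\label{sec:setup}

The model is that of \cite{NEGP}. Two independent messages $m_i$, uniform on $\{1,\dots,M_i\}$, arrive at times $a_i$ and are due at times $d_i$, where $a_1<a_2<d_1<d_2$. This divides the $n=d_2-a_1+1$ channel uses into three phases of lengths
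\[
n_{1,1}:=a_2-a_1,\qquad \nc=n_{1,2}=n_{2,1}:=d_1-a_2+1,\qquad n_{2,2}:=d_2-d_1 .
\]
We assume that all three lengths are at least $3$.

The inputs in the three phases are $\vect X_{1,1}(m_1)$, $\vect X_{\mathrm c}(m_1,m_2)$ and $\vect X_{2,2}(m_2)$. For every message pair they must satisfy
\[
\|\vect X_{i,i}\|^2\le n_{i,i}\beta_{i,i}\P,\qquad \|\vect X_{\mathrm c}\|^2\le \nc\bc\P .
\]
Here $\P,\beta_{1,1},\bc,\beta_{2,2}$ are positive and $n_{1,1}\beta_{1,1}+\nc\bc+n_{2,2}\beta_{2,2}\le n$, so the total energy is at most $n\P$. Receiver $i$ forms an estimate $\hat m_i$ from
\[
\vect Y_{i,i}=\vect X_{i,i}+\sigma_{i,i}\vect Z_{i,i},\qquad \vect Y_{i,j}=\vect X_{\mathrm c}+\sigma_{i,j}\vect Z_{i,j},
\]
where $\sigma_{i,\ell}>0$ and the $\vect Z_{i,\ell}$ are independent standard Gaussian vectors.

\begin{definition}
The tuple $(a_1,a_2,d_1,d_2,M_1,M_2,\epsilon_1,\epsilon_2)$ is \emph{achievable} if some deterministic code of this form has $\Pr[\hat m_i\ne m_i]\le\epsilon_i$ for $i=1,2$.
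\end{definition}

\section{Random Coding Scheme}\label{sec:code}

The design parameters are positive integers $L_1,L_2$, a correlation $\rho\in[0,1)$, and numbers $\beta_{1,2},\beta_{2,1}\ge0$ with
\begin{equation}\label{eq:beta}
\beta_{1,2}+\beta_{2,1}+2\rho\sqrt{\beta_{1,2}\beta_{2,1}}=\bc .
\end{equation}
Each block has a signal-to-noise ratio $s$ and a guaranteed correlation $r$ between codeword and input:
\begin{equation}\label{eq:sr}
s_{i,i}:=\frac{\beta_{i,i}\P}{\sigma_{i,i}^2},\qquad r_{i,i}:=1,\qquad
s_{i,j}:=\frac{\bc\P}{\sigma_{i,j}^2},\qquad
r_{i,j}:=\sqrt{1-\frac{(1-\rho^2)\beta_{j,i}}{\beta_{1,2}+\beta_{2,1}+2\rho\sqrt{\beta_{1,2}\beta_{2,1}}}} .
\end{equation}
For each block, with the subscripts $(i,\ell)$ omitted, put
\begin{equation}\label{eq:Omega}
\Omega:=\frac{sr^2}{1+s(1-r^2)},\qquad \alpha:=\frac{r\sqrt s}{1+s},\qquad \lambda:=\frac{\Omega}{1+s},\qquad v:=\lambda-\frac{\lambda^2}{2}.
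\end{equation}
Thus $\Omega_{i,i}=s_{i,i}$ and
\[
\Omega_{i,j}=\frac{(\sqrt{\beta_{i,j}}+\rho\sqrt{\beta_{j,i}})^2\,\P}{\sigma_{i,j}^2+(1-\rho^2)\beta_{j,i}\P},
\]
as in \cite[Eq.~(33)]{NEGP}.

\subsection{Encoding}

All random choices below are independent.

\subsubsection{Transmitting only $m_1$ or only $m_2$}
For each $m_i$, draw $\vect U_i(m_i)$ uniformly on $\mathcal S_{n_{i,i}}$ and send $\vect X_{i,i}=\sqrt{\beta_{i,i}\P}\,\vect U_i(m_i)$.

\subsubsection{Transmitting both $m_1$ and $m_2$}
For $\vect U$ uniform on $\mathcal S_{\nc}$ and any $\vect a\in\mathcal S_{\nc}$, let
\[
q:=\Pr\big[\,|\langle\vect a,\vect U\rangle|<\rho\nc\,\big]<1 .
\]
Fix a list $\mathcal A=(\pm\vect a_1,\dots,\pm\vect a_{L_1})$ of points of $\mathcal S_{\nc}$ such that
\begin{equation}\label{eq:A}
\Pr\big[\langle\vect a,\vect U\rangle<\rho\nc\ \text{ for all }\vect a\in\mathcal A\big]\le q^{L_1}.
\end{equation}
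Such a list exists because, for independent uniform $\vect a_1,\dots,\vect a_{L_1}$, the left side has mean $q^{L_1}$.

The bins are generated as follows.
\begin{itemize}
\item For each $m_1$, the bin $\mathcal B_1(m_1)$ is the image of $\mathcal A$ under a uniformly random orthogonal matrix.
\item For each $m_2$, the bin $\mathcal B_2(m_2)$ is a list of $4L_2$ independent uniform points of $\mathcal S_{\nc}$.
\end{itemize}
So $\mathcal B_i(m_i)$ has at most $4L_i$ entries, and each entry is uniform on $\mathcal S_{\nc}$.

The encoder takes the first pair $(\vect b_1,\vect b_2)\in\mathcal B_1(m_1)\times\mathcal B_2(m_2)$ with $\langle\vect b_1,\vect b_2\rangle\ge\rho\nc$. It sends $\vect X_{\mathrm c}=\sqrt{\bc\P}\,\vect x$, where $\vect x\in\mathcal S_{\nc}$ is a positive multiple of $\sqrt{\beta_{1,2}}\,\vect b_1+\sqrt{\beta_{2,1}}\,\vect b_2$. If there is no such pair, encoding \emph{fails} and $\vect X_{\mathrm c}=\vect 0$.

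The correlation $\langle\vect b_i,\vect x\rangle/\nc$ is given by the formula for $r_{i,j}$ in \eqref{eq:sr}, with $\rho$ replaced by $\langle\vect b_1,\vect b_2\rangle/\nc$. That formula is nondecreasing in $\rho$, so
\begin{equation}\label{eq:corr}
\langle\vect b_i,\vect x\rangle\ge r_{i,j}\nc .
\end{equation}

\subsection{Decoding}

A \emph{candidate} for message $m_i$ is a pair $(\vect u_1,\vect u_2)$ with $\vect u_i=\vect U_i(m_i)$ and $\vect u_j\in\mathcal B_i(m_i)$. Its \emph{score} at receiver $i$ is
\begin{equation}\label{eq:score}
\frac12\sum_{\ell}(1+\Omega_{i,\ell})\left(n_{i,\ell}-\Big\|\vect u_\ell-\frac{\alpha_{i,\ell}}{\sigma_{i,\ell}}\vect Y_{i,\ell}\Big\|^2\right).
\end{equation}
The receiver outputs the message of a candidate with the highest score, breaking ties in a fixed way.

\section{Main Results}\label{sec:main}

Define
\begin{gather*}
N_i:=\sum_\ell n_{i,\ell},\qquad
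\mu_i:=\sum_\ell n_{i,\ell}C(\Omega_{i,\ell}),\qquad
V_i:=\sum_\ell n_{i,\ell}v_{i,\ell},\\
W_i:=\sum_\ell n_{i,\ell}\Omega_{i,\ell},\qquad
G_i:=\prod_\ell(1+\Omega_{i,\ell})\,e^{9/(2n_{i,\ell})},\qquad
p:=(1-\rho^2)^{\nc-1}.
\end{gather*}

\begin{theorem}\label{th:main}
Let $n_{1,1},\nc,n_{2,2}\ge3$, and let the other parameters be as in Sections~\ref{sec:setup} and~\ref{sec:code}. For all $M_1,M_2$ there is a deterministic code such that, for $i=1,2$,
\begin{equation}\label{eq:err}
\Pr[\hat m_i\neq m_i]\le\Q\left(\frac{\mu_i+\frac12\log W_i-\log(40\,G_iM_iL_i)}{\sqrt{V_i}}\right)+\Delta_i,
\qquad \Delta_i:=\frac4{\sqrt{V_i}}+q^{2L_1L_2}.
\end{equation}
Its encoder fails with probability at most $q^{2L_1L_2}\le(1-p)^{L_1L_2}$. In particular, the tuple is achievable if, for $i=1,2$, we have $\Delta_i<\epsilon_i<1$ and
\begin{equation}\label{eq:rate}
\log M_i+\log L_i\le\mu_i-\sqrt{V_i}\,\Q^{-1}(\epsilon_i-\Delta_i)+\tfrac12\log W_i-\log(40\,G_i).
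\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

To state the original theorem, we recall its constants from \cite[Eqs.~(33)--(37)]{NEGP}. Given real $K_i$ and $\delta_i>0$, let $B_i:=\sum_\ell n_{i,\ell}V(\Omega_{i,\ell})$ and
\begin{align*}
V_i^\circ&:=n_{i,i}V(\Omega_{i,i})+\frac{\nc\sigma_{i,j}^2\P}{(\sigma_{i,j}^2+\bc\P)^2}
\left(\frac{\P(1+2\beta_{j,i}\P)(\rho\sqrt{\beta_{j,i}}+\sqrt{\beta_{i,j}})^4}{((1-\rho^2)\beta_{j,i}\P+\sigma_{i,j}^2)^2}+2\beta_{i,j}\right),\\
J_i&:=\frac{4}{\sqrt\pi}\,\frac{\sqrt{\beta_{1,2}\beta_{2,1}(1+2\Omega_{i,i})}}{(\beta_{1,2}+\beta_{2,1})(1+\Omega_{i,i})}
\Big(1-\frac1{\nc}\Big)^{\frac{\nc-2}{2}}e^{\frac12}
\prod_\ell\Big(1-\frac2{n_{i,\ell}}\Big)^{\frac{n_{i,\ell}+1}{2}}e^{-\frac1{6n_{i,\ell}}},\\
\Delta_i^\circ&:=\frac{6T_{\max,i}}{B_i^{3/2}}+(1-p)^{L_1L_2}
+\frac{J_i2^{\delta_i}}{2^{\delta_i}-1}\left(\frac{\delta_i}{\sqrt{2\pi B_i}}+\frac{6T_{\max,i}}{B_i^{3/2}}\right)N_i^{K_i}.
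\end{align*}
In the notation of \cite{NEGP}, $V_i^\circ=B_i+\nc\tilde V_i$; the last term of $\tilde V_i$ there cancels $V(\Omega_{i,j})$. The number $T_{\max,i}$ depends on adjustable constants $\kappa_i,\zeta_i,\tilde\zeta_i>1$, and only its size matters here. The theorem in \cite{NEGP} is worded as an upper bound. As its proof shows, it asserts that message sizes below that bound are achievable.

\begin{theorem}\label{th:orig}
Fix $\P$, the noise variances, $\rho\in[0,1]$, and positive $\beta_{1,1},\beta_{1,2},\beta_{2,1},\beta_{2,2},\bc$ satisfying \eqref{eq:beta}. There is a constant $\tau$, depending only on these parameters, with the following property. Let $n_{1,1},\nc,n_{2,2}\ge3$ and $T_{\max,i}\ge\tau N_i$, and let $K_i\in\mathbb R$ and $\delta_i>0$ be arbitrary. Suppose that, for $i=1,2$, we have $\Delta_i^\circ<\epsilon_i\le1$ and
\begin{equation}\label{eq:orig}
\log M_i+\log L_i\le\mu_i-\sqrt{V_i^\circ}\,\Q^{-1}(\epsilon_i-\Delta_i^\circ)+K_i\log N_i,
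\end{equation}
and that
\begin{equation}\label{eq:origL}
(1-p)^{L_1L_2}\le\epsilon_{1,2}.
\end{equation}
Then the tuple is achievable, by a code whose encoder fails with probability at most $\epsilon_{1,2}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:orig}.
\end{IEEEproof}

\begin{remark}
Conditions \eqref{eq:orig} and \eqref{eq:origL} are \cite[Eqs.~(34) and~(35)]{NEGP}. Our assumptions on the phase lengths and on $\beta_{1,2},\beta_{2,1}$ say exactly that $J_1,J_2>0$. By Lemma~\ref{lem:T} in Appendix~\ref{app:orig}, the assumption $T_{\max,i}\ge\tau N_i$ holds whenever $\kappa_i$ is at least a suitable constant times $N_i$. Linear growth is the order of a sum of $N_i$ third moments, and it gives the first term of $\Delta_i^\circ$ the usual order $N_i^{-1/2}$. We do not compute $\tau$, so Theorem~\ref{th:main} is the statement to use for numerical evaluation.
\end{remark}

The next result shows that $\beta_{2,1}=0$ cannot be allowed in Theorem~\ref{th:orig}, and that no single $\tau$ works for all positive parameters.

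\begin{proposition}\label{prop:false}
Let $\P=32$, let all noise variances equal $4$, and let $\beta_{1,1}=\bc=\beta_{2,2}=1$. Fix any $\tau>0$, $K_i\in\mathbb R$, $\delta_i>0$ and $\epsilon_{1,2}\in(0,1)$. There are non-achievable tuples, with arbitrarily long phases, that satisfy $\Delta_i^\circ<\epsilon_i$, \eqref{eq:orig} and \eqref{eq:origL} for $L_1=L_2=1$, $\rho=\beta_{2,1}=0$ and all $T_{\max,i}\in[0,\tau N_i]$. Each of these tuples also satisfies the same conditions for all sufficiently small positive $\rho$ and $\beta_{2,1}$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:false}.
\end{IEEEproof}

\section{Discussion on the Main Results and Related Works}\label{sec:disc}

\subsection{Point-to-Point Settings}
The proof also applies to one receiver with one or several parallel Gaussian blocks; see Remark~\ref{rem:p2p}. Fix the number of blocks, their positive signal-to-noise ratios $s_\ell$, and $\epsilon\in(0,1)$. For blocks of lengths $n_\ell\ge3$ with large total length $N$, \eqref{eq:rate} gives codes with
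\[
\log M\ge\sum_\ell n_\ell C(s_\ell)-\sqrt{\sum_\ell n_\ell V(s_\ell)}\;\Q^{-1}(\epsilon)+\tfrac12\log N-O(1).
\]
This recovers the achievability result of \cite{TT}.

\subsection{Broadcast Setting: Marton's Bounds}
Fix $0<\rho<1$. By Lemma~\ref{lem:cover}(c), the term $q^{2L_1L_2}$ is doubly exponentially small in $\nc$ once $\nc^{-1}\log(L_1L_2)$ exceeds $-\frac12\log(1-\rho^2)$ by a fixed amount. This is Marton's binning rate. For fixed $\epsilon_{1,2}\in(0,1)$, condition \eqref{eq:origL} asks asymptotically for twice that rate. The proof of Theorem~\ref{th:orig} spends this surplus on the difference between $V_i$ and $V_i^\circ$.

Since $\lambda\le\Omega/(1+\Omega)$, we have $v\le V(\Omega)$, with equality when $r=1$. Hence $V_i\le V_i^\circ$ whenever $\tilde V_i\ge0$. The proof in \cite{NEGP} assumes this sign, which fails in the example of Proposition~\ref{prop:false}.

\subsection{Comparison of the Proofs}
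Lemma~\ref{lem:true} replaces the central limit theorem for functions and the third-moment analysis in \cite[Appendices~C, D and~F]{NEGP}. It also handles selected pairs whose correlation exceeds $\rho$. Lemma~\ref{lem:false} holds for every channel output, so it needs neither the density-ratio bounds of \cite[Appendix~E]{NEGP} nor the typical set of \cite{TT}.

The covering computation in \cite{NEGP} treats the $L_1L_2$ pairs as independent, although they share codewords. It also uses the law of the angle between complex vectors. The rotated bins and Lemma~\ref{lem:cover} make the resulting formula $(1-p)^{L_1L_2}$ a valid upper bound, at the cost of a constant factor in the bin sizes.

\section{Conclusions}\label{sec:concl}
For three phases of positive power and length at least three, an explicit achievability bound follows from a rotated covering set, the Berry--Esseen inequality and a one-dimensional density bound. It yields the printed inequality of \cite{NEGP} when both messages have positive power in the shared phase and $T_{\max,i}\ge\tau N_i$. Neither of these two conditions can be dropped.

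\appendices

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

We use the Berry--Esseen inequality in the following form \cite{Tyurin,Shevtsova}. If $\xi_1,\xi_2,\dots$ are finitely many independent centered random variables with total variance $V>0$, then
\begin{equation}\label{eq:BE}
\sup_x\Big|\Pr\Big[\sum_k\xi_k\le x\Big]-\Q\big(-x/\sqrt V\big)\Big|\le 0.6\,V^{-3/2}\sum_k\E|\xi_k|^3 .
\end{equation}

\subsection{Analyzing the Encoding Error}

\begin{lemma}\label{lem:cover}
Let $\theta$ be the probability, over the random code, that encoding fails. Then
\begin{enumerate}
\item[(a)] $\theta\le q^{4L_1L_2}$;
\item[(b)] $q^2\le1-p$;
\item[(c)] $1-q\ge(\bar\rho-\rho)(1-\bar\rho^2)^{(\nc-3)/2}$ for every $\bar\rho\in(\rho,1)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Condition on $\mathcal B_1(m_1)$. By \eqref{eq:A} and rotation invariance, each of the $4L_2$ independent entries of $\mathcal B_2(m_2)$ has no partner with probability at most $q^{L_1}$.

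(b) We have $q=\Pr[X<\rho^2(X+Y)]$ for independent $X\sim\chi^2_1$ and $Y\sim\chi^2_{\nc-1}$. If this inequality holds for two independent copies $(X,Y)$ and $(X',Y')$, then it holds for their sum. The ratio $(X+X')/(X+X'+Y+Y')$ has the law $\mathrm{Beta}(1,\nc-1)$, so it is below $\rho^2$ with probability $1-p$.

(c) The density of $|\langle\vect a,\vect U\rangle|/\nc$ on $[0,1]$ is $c\,(1-x^2)^{(\nc-3)/2}$, where $c\ge1$ by normalization. Integrate over $[\rho,\bar\rho]$.
\end{IEEEproof}

\subsection{Analyzing the Missed-Detection Probability}

Fix a receiver and drop the index $i$. Suppose that encoding succeeds, and let $(\vect u_\ell)_\ell$ be the candidate selected by the encoder. By \eqref{eq:corr},
\begin{equation}\label{eq:model}
\vect Y_\ell/\sigma_\ell=\sqrt{s_\ell}\,\vect x_\ell+\vect Z_\ell,\qquad
\vect u_\ell,\vect x_\ell\in\mathcal S_{n_\ell},\qquad
\langle\vect u_\ell,\vect x_\ell\rangle\ge r_\ell n_\ell .
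\end{equation}

\begin{lemma}\label{lem:true}
Fix $(\vect u_\ell,\vect x_\ell)_\ell$ as in \eqref{eq:model}, and let $\Lambda$ be the score of $(\vect u_\ell)_\ell$. There is a function $\Lambda_0\le\Lambda$ of these vectors and the noise such that, for all real $t$,
\begin{equation}\label{eq:true}
\left|\Pr[\Lambda_0\le t]-\Q\left(\frac{W/2-t}{\sqrt V}\right)\right|\le\frac{1.7}{\sqrt V}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Consider one block, of length $n$. By \eqref{eq:Omega},
\[
(1+\Omega)\alpha^2=\lambda,\qquad(1+\Omega)(1-2\alpha r\sqrt s+\alpha^2s)=1-\lambda .
\]
Put $\vect d:=\sqrt{1+\Omega}\,(\alpha\sqrt s\,\vect x-\vect u)$. Then
\[
(1+\Omega)\|\vect u-\alpha\vect Y/\sigma\|^2=\|\vect d+\sqrt\lambda\,\vect Z\|^2,\qquad\|\vect d\|^2\le n(1-\lambda).
\]
The law of $\|\vect d+\sqrt\lambda\vect Z\|^2$ depends on $\vect d$ only through $\|\vect d\|$. It increases stochastically with $\|\vect d\|$, as one sees by placing $\vect d$ on the first axis. The largest case is therefore $\vect d=\sqrt{1-\lambda}\,(1,\dots,1)$.

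Summing over the blocks, $\Lambda$ stochastically dominates $W/2+\sum_k\xi_k$, where the $\xi_k$ are independent and each block contributes $n$ copies of
\[
\xi=\tfrac12-\tfrac12\big(\sqrt{1-\lambda}+\sqrt\lambda Z\big)^2=-aZ-b(Z^2-1),\qquad a^2=\lambda(1-\lambda),\quad b=\lambda/2,
\]
with $Z$ standard Gaussian. Let $F$ and $F_0$ be the distribution functions of $\Lambda$ and of $W/2+\sum_k\xi_k$. They are continuous and $F\le F_0$. So $\Lambda_0:=F_0^{-1}(F(\Lambda))$ has distribution function $F_0$ and is at most $\Lambda$.

Finally, $\E\xi=0$, $\E\xi^2=a^2+2b^2=v\le\frac12$, and
\[
\E\xi^4=3a^4+60a^2b^2+60b^4\le15v^2 .
\]
By Cauchy--Schwarz, $\E|\xi|^3\le\sqrt{15v^3}\le\sqrt{7.5}\,v$. Now \eqref{eq:BE} gives \eqref{eq:true}, since $0.6\sqrt{7.5}<1.7$.
\end{IEEEproof}

\subsection{Analyzing the False Alarm Probability}

\begin{lemma}\label{lem:false}
Fix arbitrary channel outputs. Let $\bar\Lambda$ be the score of independent uniform points $\bar{\vect U}_\ell\in\mathcal S_{n_\ell}$. For every $t>0$,
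\[
\Pr[\bar\Lambda\ge t]\le\frac{G\,e^{W/2-\mu-t}}{\sqrt{4\pi t}} .
\]
\end{lemma}
\begin{IEEEproof}
Put $z_\ell:=\alpha_\ell\|\vect Y_\ell\|/\sigma_\ell$. Let $X_\ell$ be the coordinate of $\bar{\vect U}_\ell$ along $\vect Y_\ell$, or along any fixed direction if $\vect Y_\ell=\vect 0$. By \eqref{eq:score},
\begin{equation}\label{eq:lin}
\bar\Lambda=\sum_\ell(1+\Omega_\ell)\big(z_\ell X_\ell-z_\ell^2/2\big).
\end{equation}
In a block of length $n$, this coordinate has density
\[
f(x)=\frac{\Gamma(n/2)}{\sqrt{\pi n}\,\Gamma((n-1)/2)}\Big(1-\frac{x^2}n\Big)^{(n-3)/2},\qquad|x|<\sqrt n .
\]
The prefactor is at most $(2\pi)^{-1/2}$, because $\Gamma(y+\frac12)\le\sqrt y\,\Gamma(y)$ by log-convexity.

For $w\ge0$, the function $w^{(n-3)/2}e^{-n(w-1)/2}$ is largest at $w=1-3/n$, where it is at most $e^{-3(n-3)/(2n)}e^{3/2}=e^{9/(2n)}$. Taking $w=(1+\Omega)(1-x^2/n)$ gives
\[
f(x)\le(1+\Omega)\,e^{9/(2n)}\,e^{n\Omega/2-nC(\Omega)}\cdot\sqrt{\frac{1+\Omega}{2\pi}}\;e^{-(1+\Omega)x^2/2}.
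\]
So, at the cost of a factor $Ge^{W/2-\mu}$, we may replace the $X_\ell$ by independent $\mathcal N(0,1/(1+\Omega_\ell))$ variables.

After this replacement, \eqref{eq:lin} has law $\mathcal N(-h^2/2,h^2)$, where $h^2:=\sum_\ell(1+\Omega_\ell)z_\ell^2$. If $h=0$, it is never at least $t$. If $h>0$, it is at least $t$ with probability
\[
\Q\Big(\frac th+\frac h2\Big)\le\Q\big(\sqrt{2t}\big)\le\frac{e^{-t}}{\sqrt{4\pi t}} .
\]
\end{IEEEproof}

\subsection{Choosing One Code for Both Receivers}\label{app:combine}

For each receiver put
\[
\gamma:=\log\frac{40\,GML}{\sqrt W},\qquad t:=\max\Big\{\frac W2-\mu+\gamma,\ \frac W4\Big\}.
\]
A decoding error implies one of three events:
\begin{itemize}
\item $\mathcal E$: encoding fails;
\item $\mathcal M$: encoding succeeds and $\Lambda_0\le t$;
\item $\mathcal F$: encoding succeeds, $\Lambda_0>t$, and some candidate of a wrong message scores at least $\Lambda_0$.
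\end{itemize}

Since $v\le\Omega$, we have $V\le W$, and so $\Q\big(W/(4\sqrt V)\big)\le\frac12e^{-V/32}\le1.3/\sqrt V$. Lemma~\ref{lem:true} then gives, for \emph{every} realization $\mathcal C$ of the code,
\begin{equation}\label{eq:miss}
\Pr[\mathcal M\mid\mathcal C]\le\Q\Big(\frac{\mu-\gamma}{\sqrt V}\Big)+\frac3{\sqrt V}.
\end{equation}

To bound $\mathcal F$, condition on the two messages, on their codewords and bins, and on the noise. This determines whether encoding succeeds, and also the outputs and $\Lambda_0$. Each of the at most $4ML$ wrong candidates still consists of independent uniform points. When $\Lambda_0>t$, Lemma~\ref{lem:false} and the union bound show that $\mathcal F$ has conditional probability at most
\[
\frac{4ML\,G\,e^{W/2-\mu-\Lambda_0}}{\sqrt{\pi W}}\le\frac{e^{t-\Lambda_0}}{10\sqrt\pi}.
\]
Averaging over the noise and using \eqref{eq:true} twice,
\[
\E\big[e^{t-\Lambda_0}\mathbf 1\{\Lambda_0>t\}\big]
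=\int_0^\infty e^{-y}\,\Pr[t<\Lambda_0\le t+y]\,dy
\le\int_0^\infty e^{-y}\,\frac{y/\sqrt{2\pi}+3.4}{\sqrt V}\,dy\le\frac{3.8}{\sqrt V}.
\]
Hence $\Pr[\mathcal F]\le(1-\theta)/(4\sqrt V)$.

Now restore the index $i$. By Markov's inequality, the random code violates at least one of the three bounds
\begin{equation}\label{eq:three}
\Pr[\mathcal E\mid\mathcal C]\le\sqrt\theta,\qquad\Pr[\mathcal F_i\mid\mathcal C]\le\frac1{\sqrt{V_i}}\quad(i=1,2)
\end{equation}
with probability at most
\[
\sqrt\theta+\frac{1-\theta}2=1-\frac{(1-\sqrt\theta)^2}2<1 .
\]
So some code satisfies all three. For that code, \eqref{eq:miss}, \eqref{eq:three} and Lemma~\ref{lem:cover}(a),(b) prove Theorem~\ref{th:main}.\hfill$\blacksquare$

\begin{remark}\label{rem:p2p}
The argument does not use the number of blocks. Suppose that each receiver has its own blocks, each of length at least $3$ and positive power, and that each message has one uniform codeword per block. Then encoding never fails and $r=1$ in every block. The same proof gives \eqref{eq:err} with $q=0$ and $L_i=1$, the sums and products being taken over the blocks of receiver $i$.
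\end{remark}

\section{Proof of Theorem~\ref{th:orig}}\label{app:orig}

In this proof, constants depend only on the parameters fixed in the theorem, and not on $\tau$. If $\rho=1$, then $p=0$ and $\Delta_i^\circ>1$, so there is nothing to prove. Assume $\rho<1$.

\subsection{Simplifying the Hypothesis}
Each factor of $J_i$ that depends on a phase length is positive for lengths at least $3$ and has a positive limit. So $J_i\ge J_0$ for a constant $J_0>0$. Since $B_i\le N_i$,
\[
\Delta_i^\circ\ge(1-p)^{L_1L_2}+\tau N_i^{-1/2}+\tau J_0N_i^{K_i-1/2}.
\]
Take $\tau\ge1/J_0$. Then $\Delta_i^\circ<1$ forces $K_i<\frac12$, and \eqref{eq:orig} implies
\begin{equation}\label{eq:goal}
\epsilon_i\ge\Q(x_i)+(1-p)^{L_1L_2}+\frac\tau{\sqrt{N_i}},\qquad
x_i:=\frac{\mu_i+\frac12\log N_i-\log(M_iL_i)}{\sqrt{V_i^\circ}} .
\end{equation}

\subsection{Gaining Rate in the Shared Phase}
We construct a code whose encoder fails with probability at most $(1-p)^{L_1L_2}$. Its parameters, marked by primes, will satisfy
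\begin{equation}\label{eq:gain}
\mu_i'\ge\mu_i+\eta\nc-O(1),\qquad V_i'=V_i^\circ+O(\nc),\qquad V_i',W_i'=\Theta(N_i),\qquad G_i'L_i'=O(L_i)
\end{equation}
for a constant $\eta>0$. The first and last phases are unchanged, so $V_i'$ and $V_i^\circ$ share the term $n_{i,i}V(\Omega_{i,i})$. This gives the second relation.

\subsubsection{The case $0<\rho<1$}
Define $\bar\rho\in(\rho,1)$ by $1-\bar\rho^2=(1-\rho^2)^2$. Fix $\rho'\in(\rho,\bar\rho)$ and an integer $k\ge1/(\rho^2(\bar\rho-\rho'))$. Apply Theorem~\ref{th:main} with $\rho'$ and $(L_1',L_2')=(L_1,kL_2)$, rescaling $\beta_{1,2}$ and $\beta_{2,1}$ by a common factor to preserve \eqref{eq:beta}.

Because $\beta_{1,2},\beta_{2,1}>0$, both $r_{i,j}$ in \eqref{eq:sr} increase strictly, and hence so do both $\Omega_{i,j}$. This gives \eqref{eq:gain}. By Lemma~\ref{lem:cover}(c), $1-q'\ge(\bar\rho-\rho')p$. Since $1-p\ge\rho^2$,
\[
(q')^k\le e^{-p/\rho^2}\le e^{-p/(1-p)}\le1-p .
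\]
Thus $(q')^{2L_1'L_2'}\le(1-p)^{L_1L_2}$.

\subsubsection{The case $\rho=0$}
Use time sharing at power $\bc\P$. Put $w_i:=\beta_{i,j}/\bc\in(0,1)$, so that $w_1+w_2=1$. Give receiver $i$ its own block of $\lfloor w_i\nc\rfloor$ symbols of the shared phase, and leave that block unused if it is shorter than $3$. Remark~\ref{rem:p2p} applies.

Receiver $i$ uses at least $w_i\nc-3$ of the shared symbols, and at least $\max\{n_{i,i},w_i\nc\}$ symbols in all. By strict concavity of $C$,
\[
C(\Omega_{i,j})=C(s_{i,j})-C((1-w_i)s_{i,j})<w_iC(s_{i,j}).
\]
So \eqref{eq:gain} holds again.

\subsection{Changing the Dispersion}
Since $\Q$ is decreasing and Lipschitz, \eqref{eq:err} and \eqref{eq:gain} give
\[
\Pr[\hat m_i\ne m_i]\le H(x_i)+(1-p)^{L_1L_2}+O(N_i^{-1/2}),\qquad
H(x):=\Q\left(\frac{x\sqrt{V_i^\circ}+\eta\nc}{\sqrt{V_i'}}\right).
\]
By \eqref{eq:gain}, there is a constant $A>0$ with $|\sqrt{V_i'}-\sqrt{V_i^\circ}|\le A\nc/\sqrt{N_i}$. Put $x_0:=\eta\sqrt{N_i}/A$.
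\begin{itemize}
\item If $|x|\le x_0$, then $x\sqrt{V_i^\circ}+\eta\nc\ge x\sqrt{V_i'}$, so $H(x)\le\Q(x)$.
\item If $x>x_0$, then $H(x)\le H(x_0)\le\Q(x_0)$.
\item If $x<-x_0$, then $H(x)\le1\le\Q(x)+\Q(x_0)$.
\end{itemize}
As $\Q(x_0)=O(N_i^{-1/2})$, we obtain
\[
\Pr[\hat m_i\ne m_i]\le\Q(x_i)+(1-p)^{L_1L_2}+O(N_i^{-1/2}).
\]
By \eqref{eq:goal}, this is at most $\epsilon_i$ once $\tau$ exceeds the implied constant.\hfill$\blacksquare$

\subsection{The Size of $T_{\max,i}$}
The following lemma serves only to translate the hypothesis on $T_{\max,i}$ into one on the constant $\kappa_i$ of \cite{NEGP}.

\begin{lemma}\label{lem:T}
Fix $\P$, the noise variances, $\rho$, the power coefficients, and $\zeta_i,\tilde\zeta_i$. There is a constant $\kappa_0$ such that, whenever $\kappa_i\ge\kappa_0N_i$, the number defined in \cite[Eq.~(37)]{NEGP} satisfies $7\kappa_i\le T_{\max,i}\le9\kappa_i$.
\end{lemma}
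\begin{IEEEproof}
By that definition, $T_{\max,i}-8\kappa_i$ is the larger of two expressions. Each is a linear combination, with coefficients $O(N_i^3)$, of seven series
\[
\frac1{\Gamma(n/2)}\sum_{k\ge0}(c+k)^ae^{-(c+k)},\qquad n\in\{n_{i,1},n_{i,2}\},\quad a\le\frac n2+2 .
\]
Here $c$ is a positive constant times $\big(\sqrt{\kappa_i+O(N_i)}-O(\sqrt{N_i})\big)^2$. So $c\ge c_0\kappa_i\ge1$, for a constant $c_0>0$, when $\kappa_i/N_i$ is large. For $y\ge1$ we have $y^a\le2^{n/2+2}\,\Gamma(n/2+3)\,e^{y/2}$. Hence
\[
|T_{\max,i}-8\kappa_i|=O\big(N_i^6\,2^{N_i/2}e^{-c_0\kappa_i/2}\big),
\]
which is at most $\kappa_i$ when $\kappa_i/N_i$ is large.
\end{IEEEproof}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}

We use the point-to-point converse \cite[Theorem~5]{Hayashi}; see also \cite{PPV,TT}. Fix a signal-to-noise ratio $s>0$ and $\epsilon\in(0,1)$. A code of length $n$ for the Gaussian channel, with a per-codeword power constraint and average error at most $\epsilon$, has
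\begin{equation}\label{eq:conv}
\log M\le nC(s)-\sqrt{nV(s)}\,\Q^{-1}(\epsilon)+o(\sqrt n).
\end{equation}

Take $\rho=\beta_{2,1}=0$, $\beta_{1,2}=1$, $L_1=L_2=1$, $\nc=m$ and $n_{1,1}=n_{2,2}=\lceil m^{3/4}\rceil$, with $m\to\infty$. Then $p=1$ and $J_i=0$. Also $\Omega_{2,1}=0$, and the other three $\Omega_{i,\ell}$ equal $8$. Substitution gives
\[
V(8)=\tfrac{40}{81},\qquad V_1^\circ=\tfrac{40}{81}n_{1,1}+\tfrac{32}{81}m,\qquad V_2^\circ=\tfrac{40}{81}n_{2,2}.
\]
For $T_{\max,i}=\tau N_i$ we get $\Delta_1^\circ=O(m^{-1/2})$ and $\Delta_2^\circ=O(m^{-1/8})$.

Fix $\epsilon_1\in(0,\frac12)$, and then fix $\epsilon_2>0$ so small that
\begin{equation}\label{eq:eps}
\sqrt{40}\,\Q^{-1}(\epsilon_1+\epsilon_2)>\sqrt{32}\,\Q^{-1}(\epsilon_1).
\end{equation}
For large $m$, let $M_i$ be the largest integer that satisfies \eqref{eq:orig} strictly. Then
\[
\log(M_1M_2)=nC(8)-\sqrt{32m/81}\;\Q^{-1}(\epsilon_1)+o(\sqrt m).
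\]

Suppose that this tuple is achievable. All noise variances are equal, so a single receiver that observes all three phases can run both decoders. It recovers $(m_1,m_2)$ with error probability at most $\epsilon_1+\epsilon_2$. Since $n/m\to1$, \eqref{eq:conv} gives
\[
\log(M_1M_2)\le nC(8)-\sqrt{40m/81}\;\Q^{-1}(\epsilon_1+\epsilon_2)+o(\sqrt m).
\]
For large $m$, the last two displays contradict \eqref{eq:eps}.

Decreasing $T_{\max,i}$ only relaxes \eqref{eq:orig}. For fixed $m$, the quantities in \eqref{eq:orig} and \eqref{eq:origL} are continuous at $(\rho,\beta_{2,1})=(0,0)$, with $\beta_{1,2}$ determined by \eqref{eq:beta}. The strict inequalities therefore persist for small positive $\rho$ and $\beta_{2,1}$. Achievability does not depend on these design parameters.\hfill$\blacksquare$

\end{document}
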